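# A curvature barrier for projected descent methods on weakly semismooth functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how far projected descent for weakly semismooth functions can be extended beyond polyhedral feasible sets. We consider all methods whose trial points are projected steps along negative convex combinations of observed subgradients, taken from earlier trial points that are no worse than the starting point. Memory, step sizes and randomization are unrestricted.

Suppose that the relative boundary of a closed convex set contains a non-flat $C^2$ piece. We construct one Lipschitz, differentiable, weakly semismooth function and one selection of its Clarke subgradients for which no such method ever reaches an approximately stationary point that is no worse than its starting point. This holds at a fixed accuracy and on a relatively open set of starting points. For each deterministic method and each of these starting points, the same failure occurs with exact gradients of a suitably chosen function.

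Conversely, let the objective be bounded below and have a known Lipschitz constant. An exhaustive method in the class succeeds if the objective is semismooth, or if it is weakly semismooth and the set has countably many faces. Hence, among closed convex semialgebraic sets, the polyhedra are exactly those on which projected descent can handle all such weakly semismooth objectives. The construction also shows that weak semismoothness does not imply path differentiability.

## 1 Introduction

Descent methods for locally Lipschitz functions rely on a line search that either decreases the objective or finds a new subgradient. Since the work of Mifflin [17], termination of this search has been derived from semismoothness conditions imposed along rays; see also [9, 12]. Weak semismoothness is a standard condition of this kind.

We are concerned with the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in C,\tag{1}$$
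where $f:\mathbb R^n\to\mathbb R$ is weakly semismooth and $C$ is nonempty, closed and convex. For polyhedral $C$, Maleknia and Soleimani-damaneh [16] proposed to search along projection arcs $t\mapsto P_C(x-tg)$, where $g$ is a convex combination of computed subgradients. They leave general convex sets untreated, and name as the main difficulty that $P_C$ need not be directionally differentiable [14]. This leaves open whether a different direction rule or line search could handle sets as simple as a ball.

Known negative results do not settle this question. Kornowski [13] and, under constraints, Ding and Yuan [7] prove that deterministic algorithms need exponentially many oracle calls in the dimension. Their bounds cover all deterministic algorithms, but they are finite and do not apply to randomized ones. Tian and So [20] exclude a uniform finite bound for deterministic general zero-respecting methods. Gebken [9] gives a semismooth function on which one particular bisection fails, and repairs that bisection. Daniilidis and Drusvyatskiy [6] construct pathological subgradient trajectories for general Lipschitz functions. On the positive side, projected subgradient methods have a convergence theory for generalized differentiable functions [8]. Buzaglo and Kornowski [3] obtain optimal randomized rates over closed convex sets by sampling gradients on segments.

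We show that no direction rule or line search overcomes curvature. If the relative boundary of $C$ contains a non-flat $C^2$ piece, a single objective with a fixed subgradient oracle defeats every projected descent method, in the sense of Definition 2.2, on a relatively open set of starting points (Theorem 4.1). The failure lasts forever, occurs already in the plane, and is unaffected by randomization. As in [16], the oracle may return any Clarke subgradient. Against a given deterministic method and starting point, exact gradients suffice.

We complement this with an existence result for Lipschitz objectives that are bounded below (Theorem 5.3). It shows that the barrier disappears if the objective is semismooth, or if $C$ has countably many faces. For semialgebraic sets, polyhedrality is therefore the exact limit of the approach of [16] (Corollary 5.5). The lower bound concerns projected steps only. It does not apply to methods that also evaluate $f$ on chords of $C$ or at freely sampled points.

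The main tool is a function that is uniformly close to a given smooth function, yet has a prescribed gradient on a dense subset of a hypersurface. Superposing slowly varying bumps at a dense sequence is the classical way to build Pompeiu-type derivatives on the line; see Katznelson and Stromberg [11] and Daniilidis, Deville and Tapia-García [5]. The new point is to make the gradient converge along tangent rays as well, which curvature makes possible. For deterministic methods we also use the familiar resisting-oracle argument, as in [10, 20].

Section 2 fixes the notation and the class of methods. Section 3 constructs functions with prescribed subgradients, and Section 4 derives the impossibility results. Section 5 proves the converse and treats semialgebraic sets. Section 6 gives concluding remarks.

## 2 Basic Concepts

We write $\mathcal B_r(x)$ for the closed Euclidean ball, $[x,y]$ for a segment, and $\partial f$ for the Clarke subdifferential. We set $\partial_\varepsilon f(x):=\operatorname{conv}\bigcup_{y\in\mathcal B_\varepsilon(x)}\partial f(y)$. Three facts from [4] are used.

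- The map $\partial f$ is locally bounded and has a closed graph.
- The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. These points may be required to avoid any given null set.
- If $\pi$ is $C^1$ with Jacobian $\mathcal J\pi$, then $\partial(f\circ\pi)(y)\subseteq\mathcal J\pi(y)^T\partial f(\pi(y))$.

A locally Lipschitz function $f$ is *weakly semismooth* if, for all $x$ and $d$, the numbers $\xi^Td$ with $\xi\in\partial f(x+td)$ have a limit as $t\downarrow0$. It is *semismooth* if the same holds for $\xi\in\partial f(x+td')$ as $t\downarrow0$ and $d'\to d$. In both cases the limit is the directional derivative $f'(x;d)$.

A point $x\in C$ is *$(\varepsilon,\delta)$-stationary* if
$$\|x-P_C(x-g)\|\le\delta\quad\text{for some }g\in\partial_\varepsilon f(x);$$
see [15]. For $\varepsilon=\delta=0$ this is stationarity for (1). The quotient $\|x-P_C(x-tg)\|/t$ is nonincreasing in $t>0$ [3, Lemma 8.2]. Hence the stopping test of [16], which bounds this quotient at some $t\le1$, implies our condition. The variational inequality for the projection gives
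$$g^T(x-p)\le\big(\|g\|+\|x-p\|\big)\,\|x-P_C(x-g)\|,\qquad x,p\in C.\tag{2}$$

Throughout, $\Lambda\ge1$ is an arbitrary fixed constant.

**Definition 2.1.** A point $y$ is a *projected step* from $x\in C$ along $-g$ if
$$y=\operatorname{argmin}\Big\{t\,g^Tp+\tfrac12(p-x)^TH(p-x)\ :\ p\in C\cap Q\Big\}.$$
Here $t\ge0$, and $H$ is symmetric with eigenvalues in $[1,\Lambda^2]$. The trust region $Q$ is either $\mathbb R^n$ or a closed convex set with $\mathcal B_\alpha(x)\subseteq Q\subseteq\mathcal B_{\Lambda\alpha}(x)$ for some $\alpha>0$.

For $H=I$ and $Q=\mathbb R^n$, this is the point $P_C(x-tg)$.

**Definition 2.2.** A *projected method* generates trial points $y_0,y_1,\ldots\in C$. At $y_j$, an oracle returns $f(y_j)$ and one subgradient $\xi_j\in\partial f(y_j)$. Each $y_{j+1}$ is a projected step from a *base point* $x_j\in\{y_0,\ldots,y_j\}$ along $-g_j$, where $g_j\in\operatorname{conv}\{\xi_0,\ldots,\xi_j\}$.

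It is a *projected descent method* if $f(x_j)\le f(y_0)$ for all $j$. A run *succeeds* at accuracy $(\varepsilon,\delta)$ if some $y_j$ with $f(y_j)\le f(y_0)$ is $(\varepsilon,\delta)$-stationary.

All choices may be random. They may depend on $C$, on the whole history, on $\varepsilon$ and $\delta$, and on a given Lipschitz constant. The trial points include those of line searches and null steps. Algorithm 3 of [16], which uses cubes as trust regions, is a projected descent method with $\Lambda=\sqrt n$.

The lower bounds use only the following property of projected steps.

**Lemma 2.3.** *Let $y$ be a projected step from $x$ along $-g$, and put $\rho:=\|y-x\|$.*

*(i) If $p\in C$ and $\|p-x\|\le\rho/\Lambda$, then $g^Ty\le g^Tp$. The conclusion is strict if $\|p-x\|<\rho/\Lambda$.*

*(ii) If $y$ is in the relative interior of $C$ and $g$ is parallel to $\operatorname{aff}C$, then $g^T(x-y)\ge\|g\|\rho/\Lambda$.*

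*Proof.* We may assume $\rho>0$, so that $t>0$ and $g\ne0$. If $\|p-x\|\le\rho/\Lambda$, then $p\in Q$ and
$$(p-x)^TH(p-x)\le\Lambda^2\|p-x\|^2\le\rho^2\le(y-x)^TH(y-x).$$
Minimality of $y$ gives (i). In (ii), $y$ is a local, and hence global, minimizer over $Q\cap\operatorname{aff}C$. The same comparison then applies to $p=x-\rho g/(\Lambda\|g\|)$. ∎

## 3 Functions with Prescribed Subgradients

We first need cutoff functions that vary little between the scales $t^3$ and $t$.

**Lemma 3.1.** *For $r\in(0,1]$ and $\vartheta>0$, there is a $C^\infty$ function $\chi:\mathbb R^m\to[0,1]$, equal to $1$ near $0$ and supported in $\mathcal B_r(0)$, such that*

*(i) $\|y\|\,\|\nabla\chi(y)\|\le\vartheta$ for all $y$;*

*(ii) $\chi(y)\le\chi(x)+\vartheta$ whenever $\|y\|\ge\|y-x\|^3$.*

*Proof.* Take a smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa=1$ on $(-\infty,\frac12]$, $\kappa=0$ on $[1,\infty)$, and $|\kappa'|\le3$. Choose an integer $N\ge3/\vartheta$. Put $\rho_1:=r$, $\rho_{i+1}:=(\rho_i/4)^3$, and
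$$\chi(y):=\frac1N\sum_{i=1}^N\kappa\big(\|y\|/\rho_i\big).$$
At any point at most one summand has a nonzero gradient, and then $\|y\|\le\rho_i$ for its index $i$. This gives (i).

For (ii), let $i$ be the number of radii exceeding $\|y\|$, so that $\chi(y)\le i/N$. The case $i\le1$ is clear. If $i\ge2$, then $\|y-x\|^3\le\|y\|<(\rho_{i-1}/4)^3$. Thus $\|x\|<\rho_{i-1}/2$, and $\chi(x)\ge(i-1)/N$. ∎

**Theorem 3.2.** *Let $S\subset\mathbb R^m$ be a compact null set, let $\Phi_0\in C^\infty(\mathbb R^m)$, let $V:\mathbb R^m\to\mathbb R^m$ be continuous, and let $\eta>0$. To every sequence $q_1,q_2,\ldots$ in $S$ one can assign a locally Lipschitz function $\Phi$, of class $C^\infty$ outside $S$, with the following properties.*

*(i) $|\Phi-\Phi_0|\le\eta$, and $\partial\Phi(y)\subseteq[\nabla\Phi_0(y),V(y)]+\mathcal B_\eta(0)$ for all $y$.*

*(ii) $\partial\Phi(q_j)=\{V(q_j)\}$, and the value $\Phi(q_j)$ depends only on $q_1,\ldots,q_j$.*

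*(iii) For each $x\in S$ there is a vector $D(x)$ such that $\nabla\Phi(y)\to D(x)$ as $y\to x$ subject to*
$$\operatorname{dist}(y,S)\ge\|y-x\|^3>0.\tag{3}$$

*Proof.* We define smooth functions $\Phi_j$ whose residuals $R_j:=V-\nabla\Phi_j$ vanish at $q_1,\ldots,q_j$. Given $\Phi_{j-1}$, put $c_j:=R_{j-1}(q_j)$. If $c_j=0$, let $\chi_j:=0$.

Otherwise, $q_j$ differs from the earlier points. Choose $r_j\in(0,2^{-j}]$ so small that $\mathcal B_{r_j}(q_j)$ contains no earlier point, that $r_j\|c_j\|\le2^{-j}\eta$, and that $\|R_{j-1}-c_j\|\le2^{-j-1}\eta$ on this ball. Let $\chi_j$ be the function of Lemma 3.1, translated to $q_j$, with $r=r_j$ and $\vartheta=2^{-j}\min\{1,\eta/(2\|c_j\|)\}$.

In both cases set
$$\Phi_j(y):=\Phi_{j-1}(y)+\chi_j(y)\,c_j^T(y-q_j).$$
Then $R_j$ vanishes at $q_1,\ldots,q_j$, and
$$R_j=(1-\chi_j)R_{j-1}+E_j,\qquad E_j:=\chi_j(R_{j-1}-c_j)-c_j^T(\,\cdot-q_j)\,\nabla\chi_j .$$
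Our choices give $\|E_j\|\le2^{-j}\eta$ everywhere.

For $j\ge i\ge0$, put $\Pi_{i,j}:=\prod_{l=i+1}^j(1-\chi_l)$, and let $\Pi_i:=\lim_j\Pi_{i,j}\in[0,1]$. Iterating the recursion, we obtain
$$R_j=\Pi_{i,j}R_i+\sum_{l=i+1}^j\Pi_{l,j}E_l .$$
Hence $\|R_j\|\le\|R_0\|+\eta$, and $R_j$ converges pointwise to a field $R$ with
$$\|R-\Pi_iR_i\|\le2^{-i}\eta,\qquad i\ge0.\tag{4}$$

The functions $\Phi_j$ converge uniformly to a function $\Phi$ with $|\Phi-\Phi_0|\le\eta$. Their gradients are locally uniformly bounded, so $\Phi$ is locally Lipschitz. Since $r_j\to0$, each point outside $S$ has a neighborhood on which $\Phi=\Phi_j$ for all large $j$. Thus $\Phi$ is smooth outside $S$, with $\nabla\Phi=V-R$ there.

As $S$ is null, these gradients generate $\partial\Phi$. Therefore (4) with $i=0$ gives (i).

For $i\ge j$, the field $R_i$ is continuous and vanishes at $q_j$. By (4), $\limsup_{y\to q_j}\|R(y)\|\le2^{-i}\eta$. Letting $i\to\infty$ shows that $\partial\Phi(q_j)=\{V(q_j)\}$. Also $\Phi(q_j)=\Phi_j(q_j)$, which proves (ii).

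For (iii), let $y$ satisfy (3). Then $\|y-q_l\|\ge\|y-x\|^3$ for every $l$, and Lemma 3.1(ii) yields
$$1-\chi_l(y)\ge1-\chi_l(x)-2^{-l}.$$
Lowering one factor in a product of numbers from $[0,1]$ lowers the product by at most the same amount. Hence $\Pi_j(y)\ge\Pi_j(x)-2^{-j}$, and for $j\ge i$,
$$\Pi_{i,j}(y)\big(\Pi_j(x)-2^{-j}\big)\le\Pi_i(y)\le\Pi_{i,j}(y).$$
Let $y\to x$ subject to (3), use the continuity of $\Pi_{i,j}$, and then let $j\to\infty$. This gives $\Pi_i(y)\to\Pi_i(x)$ for every $i$. By (4), $R(y)\to R(x)$. So (iii) holds with $D(x):=V(x)-R(x)$. ∎

Property (iii) yields weak semismoothness whenever rays move away from $S$ at least quadratically.

**Corollary 3.3.** *Let $\Phi$ be as in Theorem 3.2, let $U\subseteq\mathbb R^n$ be open, and let $\pi:U\to\mathbb R^m$ be $C^1$. Suppose that*
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(\pi(y+td),S)}{t^2}>0\quad\text{whenever }\pi(y)\in S\text{ and }\mathcal J\pi(y)d\ne0.\tag{5}$$
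*Then $\Phi\circ\pi$ is differentiable and weakly semismooth on $U$.*

*Proof.* The composition is $C^1$ near any $y$ with $\pi(y)\notin S$. Suppose $\pi(y)\in S$, and let $\xi_t\in\partial(\Phi\circ\pi)(y+td)$. Then
$$\xi_t^Td=w_t^T\mathcal J\pi(y+td)d\quad\text{for some }w_t\in\partial\Phi(\pi(y+td)).$$
If $\mathcal J\pi(y)d=0$, this tends to $0$ because $w_t$ is bounded. Otherwise, (5) and $\|\pi(y+td)-\pi(y)\|=O(t)$ show that (3) holds for the pair $\pi(y+td)$, $\pi(y)$ when $t$ is small. Hence $w_t\to D(\pi(y))$.

In both cases $\xi_t^Td\to D(\pi(y))^T\mathcal J\pi(y)d$. The composition is therefore weakly semismooth, and its directional derivative is linear in $d$. For a locally Lipschitz function on $\mathbb R^n$, this implies differentiability. ∎

## 4 Failure of Projected Methods on Curved Sets

### 4.1 Descent Methods

We say that $C$ has a *curved patch* if there are Cartesian coordinates $(u,z)$ on $\operatorname{aff}C$, with $z\in\mathbb R$, and an open ball $U$ about their origin such that
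$$C\cap U=\{(u,z)\in U:\ z\ge\phi(u)\}.$$
Here $\phi$ is required to be convex and $C^2$, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)\ne0$. One nonzero principal curvature is enough, so circular cylinders and cones qualify as well as balls.

Let $\mathcal F_L$ be the class of $L$-Lipschitz, everywhere differentiable, weakly semismooth functions on $\mathbb R^n$ whose sublevel sets in $C$ are bounded.

**Theorem 4.1.** *Let $C$ be a closed convex set with a curved patch, and let $\Lambda\ge1$. There are $L,\varepsilon,\delta>0$ and a nonempty relatively open set $O\subset C$ such that the following hold at accuracy $(\varepsilon,\delta)$.*

*(i) There are $f\in\mathcal F_L$ and a selection of $\partial f$ such that, with this selection as the oracle, no run of any projected descent method started in $O$ succeeds.*

*(ii) For each deterministic projected descent method and each $y_0\in O$, there is $f\in\mathcal F_L$ for which the run does not succeed and $\partial f(y_j)=\{\nabla f(y_j)\}$ at every trial point.*

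*In both cases, no cluster point of the base points is stationary.*

The objective will be the height $z$ plus a barrier that covers the lowest part of the boundary. The barrier can be bypassed through the interior of $C$. However, the subgradients returned on the boundary do not reveal it, so projected steps keep pressing against the boundary.

*Proof.* We construct $f$ on $\operatorname{aff}C$ and extend it by composition with the orthogonal projection onto $\operatorname{aff}C$. Since only Lemma 2.3 is used for the steps, we may assume $\operatorname{aff}C=\mathbb R^n$.

Write $y=(u,z)$, let $z(y)$ be the last coordinate, and put $e:=(0,1)$. By convexity, $z\ge0$ on $C$. On $U$ define the $C^1$ maps
$$\theta(y):=\phi(u)-u^T\nabla\phi(u),\qquad s(y):=\phi(u)-z,\qquad\pi:=(\theta,s).$$

**Step 1: Constants.** Choose a unit vector $w$ with $w^T\nabla^2\phi(0)w>0$. For $\ell>0$ put
$$h:=\phi(\ell w),\qquad x^\circ:=(\ell w,h),\qquad r:=2(1+\Lambda)4^\Lambda\ell,\qquad B:=\mathcal B_r(0).$$
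As $\ell\downarrow0$, the ratio $h/\ell^2$ has a positive limit. By Taylor's formula, $\theta(y)+\phi(u)=o(\|u\|^2)$. We can therefore fix $\ell$ so that $\mathcal B_{3r}(0)\subset U$, $0<h<\ell$, and
$$\|\nabla\phi(u)\|\le\frac1{2\Lambda},\qquad|\theta(y)+\phi(u)|\le\frac h{20}\qquad\text{for all }y\in B.\tag{6}$$

Let $\bar p:=(0,h/4)\in C\cap B$, and define the compact sets
$$\Sigma:=\{y\in B:\ s(y)=0\},\qquad Z:=\{x\in B:\ z(x)\ge h/2,\ -h/8\le s(x)\le0\}.$$
For $x\in Z$, convexity of $s$ gives $\nabla s(x)^T(\bar p-x)\le s(\bar p)-s(x)\le-h/8$. Hence, for a large $K>0$, the function $\psi:=\theta+Ks$ satisfies $\nabla\psi(x)^T(\bar p-x)<0$ on $Z$. By compactness, there is $\varepsilon\in(0,r)$ such that
$$\nabla\psi(y)^T(\bar p-x)\le0\qquad\text{for all }x\in Z,\ y\in\mathcal B_\varepsilon(x).\tag{7}$$

By (6), $\psi(x^\circ)\le-0.95h$. Choose an open ball $W$ about $x^\circ$ on which
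$$\|y\|<2\ell,\qquad h/2<z<2h,\qquad s>-h/8,\qquad\psi<-0.9h.$$
Then $C\cap W\subseteq Z$. The set
$$O:=\{y\in C\cap W:\ \mathcal B_{2\Lambda|s(y)|}(y)\subset W\}$$
is relatively open in $C$ and contains $x^\circ$.

Finally, take a smooth nondecreasing function $b$ with $b=0$ on $(-\infty,-0.8h]$ and $b=2h$ on $[-0.7h,\infty)$. Fix $\eta\in(0,h/20]$ with
$$2r\eta\cdot\max b'\cdot\max_{\mathcal B_{2r}(0)}\|\mathcal J\pi\|\le h/8.\tag{8}$$

**Step 2: The objective.** Let $a_1,a_2,\ldots$ be any sequence in $\Sigma$. Apply Theorem 3.2 in $\mathbb R^2$ with
$$S=\pi(\Sigma)\subset\mathbb R\times\{0\},\qquad\Phi_0(v_1,v_2)=v_1+Kv_2,\qquad V=0,\qquad q_j=\pi(a_j).$$
Put $\Psi:=\Phi\circ\pi$, so that $|\Psi-\psi|\le\eta$.

We verify (5). Suppose $s(y)=0$ and $d=(d',d_n)$ are such that
$$\mathcal J\pi(y)d=\big(-u^T\nabla^2\phi(u)d',\ \nabla s(y)^Td\big)\ne0.$$
If the second component is nonzero, then $|s(y+td)|$ is of order $t$. Otherwise $\nabla^2\phi(u)d'\ne0$. The Hessian is positive semidefinite, so $d'^T\nabla^2\phi(u)d'>0$, and
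$$s(y+td)=\tfrac12t^2\,d'^T\nabla^2\phi(u)d'+o(t^2).$$
Since $\operatorname{dist}(\pi(y+td),S)\ge|s(y+td)|$, condition (5) holds. Thus $\Psi$ is differentiable and weakly semismooth.

Take a smooth $\zeta:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal B_{2r}(0)$ and is supported in $\mathcal B_{3r}(0)$. Define
$$f(y):=z(y)+\zeta(y)\,b(\Psi(y))+2(1-\zeta(y))\|y\|,$$
with the middle term equal to zero outside $U$. On $U$, this is a smooth function of $(y,\Psi(y))$. The chain rule shows that $f$ is differentiable and weakly semismooth. Moreover, $f(y)\ge\|y\|$ outside $\mathcal B_{3r}(0)$. By Theorem 3.2(i), $f\in\mathcal F_L$ for a constant $L$ independent of the sequence $(a_j)$.

The function $f$ has four further properties.

- **(a)** $f=z$ on $W$, because $\Psi<-0.85h$ there.
- **(b)** $\partial f(a_j)=\{e\}$ for all $j$, by Theorem 3.2(ii) and the chain rule.
- **(c)** If $y\in\Sigma$ and $f(y)<2h$, then $y\in Z$. Indeed, $b(\Psi(y))<2h$ gives $\Psi(y)<-0.7h$. Hence $\theta(y)=\psi(y)<-0.65h$, and (6) gives $z(y)>0.6h$.
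- **(d)** No point of $Z$ is $(\varepsilon,\delta)$-stationary, where $\delta:=h/(9(L+2r))$.

To prove (d), let $x\in Z$, $y\in\mathcal B_\varepsilon(x)$ and $\xi\in\partial f(y)$. By Theorem 3.2(i),
$$\xi=e+b'(\Psi(y))\big(\lambda\nabla\psi(y)+\mathcal J\pi(y)^Tv\big)$$
for some $\lambda\in[0,1]$ and $\|v\|\le\eta$. Now (7) and (8) give $\xi^T(\bar p-x)\le-h/4+h/8=-h/8$. This inequality extends to all of $\partial_\varepsilon f(x)$, and (d) follows from (2).

**Step 3: Location of the trial points.** Consider a run of a projected descent method with $y_0\in O$. We claim that if $\xi_0=\cdots=\xi_{j-1}=e$, then $y=y_j$ satisfies
$$y\in B\quad\text{and}\quad\|y\|\,z(y)^\Lambda\le2\ell(2h)^\Lambda,\tag{9}$$
$$s(y)=0\quad\text{or}\quad\|y-y_0\|\le2\Lambda\big(s(y)-s(y_0)\big).\tag{10}$$

We first note a consequence. Since $s(y)\le0$ and $y_0\in O$, the second alternative in (10) puts $y$ in $W$. Also $f(y_0)<2h$ by (a). Using (c), we see that (9) and (10) imply
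$$y\in\Sigma\cup W,\qquad\text{and}\qquad y\in Z\ \text{ if }f(y)\le f(y_0).\tag{11}$$

The claim is clear for $j=0$. Suppose it holds for the earlier trial points. Then $y$ is a projected step along $-e$ from a base point $x$ that satisfies (9) and (10). By (11), $x\in Z$, so (9) gives $0<\|x\|\le2\ell\,4^\Lambda$.

Put $\rho:=\|y-x\|$ and $\tau:=\rho/(\Lambda\|x\|)$. If $\tau>1$, then Lemma 2.3(i) with $p=0$ gives $z(y)<0$, which is impossible. Hence $\tau\le1$. The same lemma with $p=(1-\tau)x$, and the triangle inequality, give
$$z(y)\le(1-\tau)z(x),\qquad\|y\|\le(1+\Lambda\tau)\|x\|\le r.$$
Since $(1+\Lambda\tau)(1-\tau)^\Lambda\le1$, we obtain (9).

If $s(y)\ne0$, then $y$ is an interior point of $C$. Lemma 2.3(ii) gives $z(x)-z(y)\ge\rho/\Lambda$, and (6) yields
$$s(y)-s(x)\ge\rho/(2\Lambda).$$
In particular $s(x)<0$, so $x$ satisfies the second alternative in (10). By the triangle inequality, so does $y$. This proves the claim.

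**Step 4: Conclusion.** For (i), choose $(a_j)$ dense in $\Sigma$. By (b) and closedness of the graph, $e\in\partial f(y)$ for every $y\in\Sigma$. By (a), the same is true on $W$. Take any selection that equals $e$ on $\Sigma\cup W$. Induction with (11) shows that the oracle always returns $e$. Hence every trial point with $f(y_j)\le f(y_0)$ lies in $Z$, and (d) applies.

For (ii), we build $(a_j)$ while running the method, and always return the subgradient $e$. If the current trial point lies in $\Sigma$, append it to the sequence. By Theorem 3.2(ii), its function value is then determined, whatever the later terms are. If the trial point lies in $W\setminus\Sigma$, its value is given by (a).

At each stage, the answers given so far are correct for every continuation of the sequence. Step 3 therefore places the next trial point in $\Sigma\cup W$, and the process continues. If only finitely many points are ever appended, complete the sequence with copies of $x^\circ$. For the resulting $f$, properties (a) and (b) give $\partial f(y_j)=\{e\}$ for all $j$. We conclude by (11) and (d) as before.

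In both cases, all cluster points of the base points lie in the closed set $Z$, which contains no stationary point. ∎

### 4.2 Methods without Descent

On the disc, the descent requirement can be replaced by a restriction on the bundle. Call a projected method *$\mu$-local* if each $g_j$ combines only subgradients $\xi_i$ with $\|y_i-x_j\|\le\mu$. The projected subgradient method, with any step sizes, is $\mu$-local for every $\mu$.

**Theorem 4.2.** *Let $C$ be the closed unit disc in $\mathbb R^2$, and put $\mu:=1/(4\Lambda)$. There are a differentiable, weakly semismooth function $f$ and a selection of $\partial f$ with the following properties. No point of the unit circle is stationary for (1), and no $\mu$-local projected method started on the circle ever leaves it.*

*For a given deterministic $\mu$-local method and starting point on the circle, $f$ can be chosen so that the run stays on the circle, no point of the circle is stationary, and $\partial f$ is a singleton at every trial point.*

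*Proof.* Let $S$ be the unit circle and let $J$ be rotation by a right angle. Let $f:=\Phi$ be given by Theorem 3.2 with
$$\Phi_0(y)=\tfrac12\|y\|^2,\qquad V(y)=-y+\mu Jy,\qquad\eta=\mu/4.$$
For $y\in S$ we have $\|y+td\|^2-1=2t\,y^Td+t^2\|d\|^2$. So Corollary 3.3 applies with $\pi$ equal to the identity.

At $x\in S$, the direction $d:=-\frac\mu2x-Jx$ is feasible. It satisfies $x^Td=V(x)^Td=-\mu/2$ and $\|d\|<2$. By Theorem 3.2(i), $\xi^Td<0$ for all $\xi\in\partial f(x)$. Thus $x$ is not stationary.

Suppose that all trial points so far lie on $S$ and that the oracle has returned $V$ at each of them. Let $y$ be the next step, taken from $x$ along $-g$. By locality, $\|g+x\|\le2\mu$, and so $\|g\|\ge1/2$. If $y$ were an interior point, Lemma 2.3(ii) would give
$$x^T(y-x)=g^T(x-y)+(g+x)^T(y-x)\ge\Big(\frac1{2\Lambda}-2\mu\Big)\|y-x\|=0.$$
This contradicts $\|y\|<1$, so $y\in S$.

For the first assertion, take $(q_j)$ dense in $S$, so that $V(y)\in\partial f(y)$ on all of $S$. For the second, take the trial points as the sequence $(q_j)$, as in Step 4 above. ∎

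**Remark 4.3.** A locally Lipschitz function is *path differentiable* [2] if, along every absolutely continuous curve $\gamma$ and for almost every $t$, one has $(f\circ\gamma)'(t)=\xi^T\dot\gamma(t)$ for all $\xi\in\partial f(\gamma(t))$. The first function in Theorem 4.2 is weakly semismooth but not path differentiable. Indeed, $V(\gamma)^T\dot\gamma=\mu$ along the closed curve $\dot\gamma=J\gamma$ in $S$.

Taking $V(y)=Jy$ instead makes the circle a periodic solution of $\dot\gamma\in-\partial f(\gamma)$ along which $0\notin\partial f$. Such an orbit was obtained in [6] for a Lipschitz function of four variables. Here the function has two variables and is differentiable and weakly semismooth.

## 5 Sharpness of the Barrier

We now show that projected descent is possible when $C$ has countably many faces or $f$ is semismooth. The polyhedral case cannot be quoted from [16], because the finite termination result there, Theorem 5.2, does not hold as stated.

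To see this, take
$$C=[-1,1]\times[0,1]\times[-1,1],\qquad f(x)=\max\{x_1+x_2,\,-x_1+3x_2\}+\tfrac12x_3 .$$
Start at the nonstationary point $0$ with the subgradient $g=(1,1,\frac12)$. The optimality residual is $(1,0,\frac12)$, whose norm exceeds the initial tolerance $\delta_0<1$. Every trial point has the form $(-a,0,-a')$ with $0<a'\le a$, and so has a positive objective value. Thus Algorithm 2 of [16] is called with $d=-g/\|g\|$. Every subgradient of $f$ satisfies $\xi^Td=-\|g\|$. Its stopping test $\xi^Td\ge-c\|g\|$, where $c<1$, is therefore never met.

We give an independent argument under the following hypothesis.

**Assumption A.** The set $C$ is nonempty, closed and convex. The function $f$ is $L$-Lipschitz and bounded below on $C$. Either $f$ is semismooth, or $f$ is weakly semismooth and $C$ has at most countably many faces.

For $x\in C$, write $\gamma_g(t):=P_C(x-tg)$. This curve is $\|g\|$-Lipschitz. Firm nonexpansiveness of $P_C$ gives
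$$\|\dot\gamma_g(t)\|^2\le-g^T\dot\gamma_g(t)\quad\text{for almost every }t.\tag{12}$$
For a compact convex set $G$, let $\sigma_G(v):=\max_{\xi\in G}\xi^Tv$.

**Lemma 5.1.** *Let Assumption A hold, let $\gamma=\gamma_g$, and let $G$ be a compact convex set that meets $\partial f(\gamma(t))$ for every $t\in[0,T]$. Then $(f\circ\gamma)'(t)\le\sigma_G(\dot\gamma(t))$ for almost every $t\in[0,T]$.*

*Proof.* Let $t\in(0,T)$ be a point at which $\gamma$ and $f\circ\gamma$ are differentiable. Then $(f\circ\gamma)'(t)=f'(\gamma(t);\dot\gamma(t))$. For $t_i\downarrow t$, choose $\xi_i\in G\cap\partial f(\gamma(t_i))$. It suffices to arrange that
$$\xi_i^T\dot\gamma(t)\to f'(\gamma(t);\dot\gamma(t)).\tag{13}$$
If $f$ is semismooth, this holds because $(\gamma(t_i)-\gamma(t))/(t_i-t)\to\dot\gamma(t)$.

In the other case, recall that the relative interiors of the faces $F$ partition $C$ [18, Theorem 18.2]. On $I_F:=\{t:\gamma(t)\in\operatorname{ri}F\}$ we have $\gamma(t)=P_{\operatorname{aff}F}(x-tg)$, which is affine in $t$. Each $I_F$ has at most countably many points that are isolated from the right. Outside a countable set of values of $t$, we can therefore choose the $t_i>t$ in the same $I_F$ as $t$. Then $\gamma(t_i)=\gamma(t)+(t_i-t)\dot\gamma(t)$, and weak semismoothness gives (13). ∎

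Given $\varepsilon,\delta>0$, set
$$T:=\min\Big\{1,\frac\varepsilon L\Big\},\qquad\beta:=\frac{\delta^4}{4L^4},\qquad N:=\lceil\beta^{-2}\rceil,\qquad\nu:=\frac{\delta^2T}{4(1+\beta)^N}.$$
The next lemma finds a scale at which a projection arc is nearly straight, and deduces a uniform decrease.

**Lemma 5.2.** *Let Assumption A hold, let $x\in C$, and let $G\subseteq\mathcal B_L(0)$ be nonempty, compact and convex. Suppose that, for all $g\in G$ and $t\in[0,T]$,*
$$\|x-\gamma_g(1)\|\ge\delta\qquad\text{and}\qquad G\cap\partial f(\gamma_g(t))\ne\emptyset.$$
*Then $f(\gamma_g(t))\le f(x)-2\nu$ for some $g\in G$ and $t\in(0,T]$.*

*Proof.* For $t\in(0,T]$ define
$$M(t):=\max\big\{-\sigma_G(v)-\tfrac12\|v\|^2:\ x+tv\in C\big\}\in[0,L^2/2].$$
Let $v$ be the maximizer. The optimality conditions provide $g\in G$ with $g^Tv=\sigma_G(v)$ and $x+tv=\gamma_g(t)$. Since $t\le1$, we have $\delta\le\|v\|\le L$.

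Put $\Delta(t):=-\sigma_G(v)-\|v\|^2$. The mean of $\dot\gamma_g$ over $[0,t]$ is $v$, so (12) gives
$$\frac1t\int_0^t\|\dot\gamma_g-v\|^2=\frac1t\int_0^t\|\dot\gamma_g\|^2-\|v\|^2\le\Delta(t).$$
In particular $\Delta(t)\ge0$ and $\sigma_G(v)\le-\delta^2$. The function $\sigma_G$ is $L$-Lipschitz. Lemma 5.1 and the Cauchy–Schwarz inequality now yield
$$f(\gamma_g(t))-f(x)\le\int_0^t\sigma_G(\dot\gamma_g)\le t\big(-\delta^2+L\sqrt{\Delta(t)}\big).\tag{14}$$

If $\Delta(t)>\beta L^2$, we test the problem at $t/(1+\beta)$ with the feasible vector $(1+\beta)v$ and obtain
$$M\Big(\frac t{1+\beta}\Big)\ge M(t)+\beta\Delta(t)-\tfrac12\beta^2\|v\|^2>M(t)+\tfrac12\beta^2L^2.$$
Because $0\le M\le L^2/2$, this cannot happen at all of the points $t=T(1+\beta)^{-i}$, $0\le i<N$. At one of them $\Delta(t)\le\beta L^2$. There, the right side of (14) is at most $-t\delta^2/2\le-2\nu$. ∎

The following exhaustive method serves to prove existence. No efficiency is claimed for it.

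> **Algorithm 1: Exhaustive Projected Search**
>
> **Inputs:** $y_0\in C$ and $L,\varepsilon,\delta>0$. Set $x:=y_0$.
>
> 1. Let $G_0$ consist of the subgradient returned at $x$, and set $k:=1$.
> 2. Let $A_k$ be the set of averages of $k$ elements of $G_{k-1}$, with repetitions allowed. If $\|x-\gamma_g(1)\|\le\delta$ for some $g\in A_k$, return $x$.
> 3. Call the oracle at all points $\gamma_g(iT/k)$ with $g\in A_k$ and $1\le i\le k$. If one of them has a value below $f(x)-\nu$, make it the new $x$ and go to 1.
> 4. Form $G_k$ by adding the returned subgradients to $G_{k-1}$. Increase $k$ by one and go to 2.

**Theorem 5.3.** *Under Assumption A, Algorithm 1 is a projected descent method. For every oracle, it returns an $(\varepsilon,\delta)$-stationary point after finitely many calls.*

*Proof.* The first assertion is immediate. All trial points taken from $x$ lie within distance $TL\le\varepsilon$ of $x$. Hence $A_k\subseteq\partial_\varepsilon f(x)$, and a returned point is $(\varepsilon,\delta)$-stationary. Since $f$ is bounded below on $C$, the base point changes only finitely often.

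Suppose that $k\to\infty$ at the last base point. Let $G$ be the closed convex hull of $\bigcup_kG_k$. Every pair $(g,t)\in G\times[0,T]$ is a limit of pairs tested in step 3. By continuity and closedness of the graph of $\partial f$, the set $G$ satisfies the hypotheses of Lemma 5.2. By continuity again, $f(\gamma_g(t))\ge f(x)-\nu$ for all these pairs. This contradicts the lemma. ∎

For semialgebraic sets, Theorems 4.1 and 5.3 leave no case open.

**Lemma 5.4.** *A nonempty closed convex semialgebraic set with no curved patch is polyhedral.*

*Proof.* We may assume that $C$ has interior points in $\mathbb R^n$, with $n\ge2$ and $C\ne\mathbb R^n$. Its boundary is a topological hypersurface. It is also a finite disjoint union of connected analytic submanifolds [1, Proposition 2.9.10]. Those of dimension $n-1$ are open in the boundary, and their union is dense in it.

As there is no curved patch, each of these has a vanishing second fundamental form, and so lies in a supporting hyperplane. Thus finitely many supporting hyperplanes cover the boundary. Let $P\supseteq C$ be the intersection of the corresponding half-spaces. A segment from an interior point of $C$ to a point of $P\setminus C$ would cross the boundary of $C$ in the interior of $P$. This is impossible, so $C=P$. ∎

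**Corollary 5.5.** *Let $C$ be a nonempty closed convex semialgebraic set, and fix $\Lambda\ge1$. Consider instances consisting of given data $L,\varepsilon,\delta>0$ and $y_0\in C$, an $L$-Lipschitz weakly semismooth function bounded below on $C$, and a Clarke subgradient oracle for it. The following are equivalent.*

*(i) The set $C$ is polyhedral.*

*(ii) Some deterministic projected descent method succeeds on every instance.*

*(iii) Some randomized projected descent method succeeds with positive probability on every instance.*

*Proof.* Theorem 5.3 shows that (i) implies (ii), which clearly implies (iii). If (i) fails, then Lemma 5.4 and Theorem 4.1(i) exclude (iii). ∎

## 6 Concluding Remarks

Among closed convex semialgebraic sets, projected descent for weakly semismooth objectives extends to the polyhedra and no further. To treat a set with a curved patch, one must assume more about the objective or leave the class of methods in Definition 2.2. By Theorem 5.3, semismoothness is a sufficient strengthening.

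Directional differentiability of the projection is neither necessary nor sufficient for a successful method to exist. Shapiro's planar set [19] is the closed convex hull of the origin and a convergent sequence on the unit circle. Its projection is not directionally differentiable, but it has countably many faces, so Theorem 5.3 applies. The projection onto a disc is piecewise smooth, yet Theorem 4.1 applies.

We have not classified the convex sets that have uncountably many faces and no curved $C^2$ patch. By Lemma 5.4, none of them is semialgebraic.
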